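# Best-response dynamics cannot be accelerated in strongly convex potential games

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how many best responses are needed, in the worst case, to reach the Nash equilibrium of an $N$-player game whose potential is smooth and strongly convex with condition number $\kappa$. Best-response dynamics in random order reach relative accuracy $\epsilon$ after $O(N\kappa\log(1/\epsilon))$ updates. We prove that, for large $\kappa$, small $\epsilon$ and actions of sufficiently high dimension, no randomized algorithm that accesses the game through best responses and cost values saves more than a constant factor. On the same games, $O(N\sqrt\kappa\log(1/\epsilon))$ partial gradients suffice. We also prove that, for any fixed $\delta>0$ and large $\kappa$, algorithms using best responses alone need $\kappa^{1-\delta}$ queries already for two players with actions of dimension $O(\log^2\kappa)$. These games are solved to the same accuracy by $O(\log^2\kappa)$ evaluations of the cost and its gradient. Both bounds come from a construction that turns a prescribed descent map, which need not derive from any potential, into the best-response map of a convex identical-interest game.**

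## I. Introduction

Potential games [1] describe multi-agent problems in which all individual incentives agree with a single function. The basic way to reach a Nash equilibrium (NE) in such a game is the asynchronous best-response dynamics (ABRD), where one player at a time minimizes its own cost. In optimization, the same procedure is called alternating minimization or exact block coordinate descent.

In [2], the best response is replaced by a few projected gradient steps, and the resulting algorithm is compared with the ABRD in terms of computation and communication. In the example reported there, gradient steps save computation, while the ABRD needs the fewest transmissions. This suggests that a best response is more expensive than a gradient but also more informative. To test this view, suppose that best responses are free to compute and may be combined in any way. How many of them are needed?

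When the potential is smooth and strongly convex with condition number $\kappa$, the ABRD reaches relative accuracy $\epsilon$ after $O(\kappa\log(1/\epsilon))$ updates per player, for two alternating players or in random order [3], [4], [5]. Momentum lowers the corresponding bound for gradient methods to $O(\sqrt\kappa\log(1/\epsilon))$. One may hope to obtain the same gain by extrapolating best responses, through over-relaxation, inertia or Anderson acceleration [6]. With two players this is possible for unconstrained quadratic potentials [7], and an analogous acceleration holds for a class of potentials with quadratic coupling [8]. The accelerated schemes available for general smooth potentials [9], [10], however, evaluate gradients in addition to best responses.

The closest negative results concern particular dynamics. Cyclic updates are shown to be slower than random ones in [11]. Alternating minimization is shown not to converge on a smooth convex function in [12]. The computations in [13] indicate that its known rate is tight for that method. Lower bounds against all algorithms exist for best-response oracles in finite zero-sum games [14], for Brouwer fixed points [15] and for general contractions [16], but these problems have no convex potential. To our knowledge, whether a convex potential allows best responses to be accelerated has remained open.

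We answer this question negatively. First, for actions of sufficiently high dimension, every randomized algorithm needs $\Omega(N\kappa\log(1/\epsilon))$ best responses, even if it may also evaluate the costs. The ABRD is therefore optimal up to a constant factor. Second, without cost evaluations, $\kappa^{1-\delta}$ best responses are still needed for two players in dimension $O(\log^2\kappa)$. Hence no algorithm based on best responses alone is polynomial in the dimension, $\log\kappa$ and $\log(1/\epsilon)$, in contrast with cutting-plane methods.

The main new ingredient is a potential built as a smoothed maximum of two functions, one per player. It allows us to prescribe the best responses while retaining joint convexity. To hide the equilibrium, we use chains of random vectors that can only be discovered one at a time. This device is standard in oracle complexity [17], [18], [19].

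Section II introduces the games and the class of algorithms. Section III contains the construction and the two lower bounds. Section IV compares these bounds with the performance of gradient methods.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\preceq$ for the order on symmetric matrices and $*$ for convolution. In Section III, smooth means $C^\infty$. An absolute constant depends on none of the parameters of the problem. We do not optimize constants.

## II. Problem statement

### A. Game model

There are $N\ge2$ players. Player $i$ selects $x_i$ in a compact convex set $\mathcal X_i\subset\mathbb R^d$ and incurs the cost $J_i(x)$, where $x=(x_i,x_{-i})\in\mathcal X:=\prod_i\mathcal X_i$. A function $\phi$ is an *ordinal potential* if every unilateral deviation changes $\phi$ and the cost of the deviating player with the same sign. The game has *identical interests* if $J_1=\dots=J_N=\phi$.

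*Assumption 1:* The game has an ordinal potential $\phi\in C^2(\mathbb R^{Nd})$ with $\mu I\preceq\nabla^2\phi\preceq LI$ everywhere, where $\mu>0$ and $L/\mu=\kappa$. □

The best response $\mathrm{BR}_i(x_{-i})$ is then the unique minimizer of $\phi(\cdot,x_{-i})$ on $\mathcal X_i$. Let $x^*$ minimize $\phi$ on $\mathcal X$, and define
$$\Delta(x):=\phi(x)-\phi(x^*),\qquad \Delta_i(x):=\phi(x)-\phi(\mathrm{BR}_i(x_{-i}),x_{-i}).$$
As in [2], we measure accuracy through the potential. Given the initial profile $x(0)$, a profile $x\in\mathcal X$ is *$\epsilon$-accurate* if $\Delta(x)\le\epsilon\,\Delta(x(0))$.

### B. Best-response algorithms

*Definition 1 (Best-response algorithm):* A *best-response algorithm* is given $\mathcal X$, $x(0)$, $\mu$ and $L$, and learns about the game only through two kinds of queries.

- A *response query* selects $i$ and a feasible $x_{-i}$, and returns $\mathrm{BR}_i(x_{-i})$ exactly.
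- A *cost query* selects $x\in\mathcal X$, and returns $J_1(x),\dots,J_N(x)$ exactly.

Each query, and the final output in $\mathcal X$, is an arbitrary measurable function of the previous answers and of a random seed. □

This definition covers every update order, simultaneous updates, fictitious play and any extrapolation of past responses within $\mathcal X$. Cost queries allow line searches and safeguards. The algorithm may be centralized, so our lower bounds also apply to distributed schemes.

The benchmark is the following standard estimate, see [3], [5].

*Lemma 1:* Under Assumption 1, $\sum_i\Delta_i(x)\ge\Delta(x)/\kappa$ for all $x\in\mathcal X$. Hence $x^*$ is the unique NE, and the ABRD with independent uniformly drawn players satisfies
$$\mathbb E\,\Delta(x(k))\le\Big(1-\frac1{N\kappa}\Big)^k\Delta(x(0)).\tag{1}$$
For two alternating players, $\Delta(x(k))\le(1-1/\kappa)^{k-1}\Delta(x(0))$ for $k\ge1$. □

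*Proof:* Let $p=x^*-x$. Each action $x_i+p_i/\kappa$ is feasible, so
$$\sum_i\Delta_i(x)\ge-\frac1\kappa\langle\nabla\phi(x),p\rangle-\frac{L}{2\kappa^2}|p|^2\ge\frac{\Delta(x)}\kappa,$$
where we used $-\langle\nabla\phi(x),p\rangle\ge\Delta(x)+\frac\mu2|p|^2$. Averaging over the updating player gives (1). With two alternating players, the one who has just moved has $\Delta_i=0$, which gives the last claim. ■

## III. Main results

### A. Prescribing the best responses

We first build a two-player game in which the response of either player to an action $z\in\mathbb R^d$ is a prescribed point $B(z)$. We consider maps
$$B(z)=\alpha z+\sum_{t}s_t\,v_t(z)\,u_t,\tag{2}$$
where $\alpha\in[0,1]$, $s_t>0$, the vectors $u_t$ are orthonormal, and the functions $v_t:\mathbb R^d\to[-1,1]$ are smooth.

Fix a smooth $\sigma:\mathbb R\to\mathbb R$ such that $\sigma$ and $\sigma'$ are bounded, $|\sigma''|\le\frac12$, and $\sigma(\xi)=\xi$ on $[-1,1]$. Define
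$$\psi(y,z):=\frac12|y-\alpha z|^2+\sum_t s_t^2\left[\frac12v_t(z)^2-\sigma\Big(\frac{\langle u_t,y-\alpha z\rangle}{s_t}\Big)v_t(z)\right].\tag{3}$$
This is $\frac12|y-B(z)|^2$ with a saturated cross term. Its Hessian in $y$ is at least $\frac12I$, and both $\psi$ and $\nabla_y\psi$ vanish at $y=B(z)$. Therefore
$$\psi\ge0\quad\text{and}\quad\psi(B(z),z)=0\ \text{ for all }z.\tag{4}$$

The next lemma shows that $B$ is a best-response map wherever it sufficiently decreases a strongly convex function. No symmetry of the Jacobian of $B$ is required.

*Lemma 2:* Suppose that $\|\nabla^2\psi\|\le A$ everywhere, with $A\ge1$, and set $K:=12A^2$. Let $\gamma\in(0,1]$, and let $f:\mathbb R^d\to\mathbb R_{>0}$ be smooth with $\frac12I\preceq\nabla^2f\preceq2I$. There is a function $H$, depending only on $\gamma$, such that
$$\Phi(y,z):=H\big(\psi(y,z)+Kf(z),\ \psi(z,y)+Kf(y)\big)\tag{5}$$
is smooth and has the following properties.

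1) $\frac14I\preceq\nabla^2\Phi\preceq(250A^2/\gamma)I$.
2) $Kf(z)\le\Phi(y,z)\le\psi(y,z)+\psi(z,y)+Kf(y)+Kf(z)$.
3) $B(z)$ is the unique minimizer of both $\Phi(\cdot,z)$ and $\Phi(z,\cdot)$ whenever
$$f(B(z))+\tfrac12|z-B(z)|^2\le(1-\gamma)f(z).\tag{6}$$
□

*Proof:* Denote the two arguments of $H$ in (5) by $\Phi_+$ and $\Phi_-$. Both are positive. The Hessian form of $\Phi_+$ in a direction $(p,q)$ is at least
$$\tfrac12|p|^2-2A|p||q|+(K/2-A)|q|^2\ge\tfrac14|p|^2+(K/2-A-4A^2)|q|^2.$$
Thus $\frac14I\preceq\nabla^2\Phi_\pm\preceq L_0I$ with $L_0:=25A^2$. As $\Phi_\pm\ge0$, we also have $|\nabla\Phi_\pm|^2\le2L_0\Phi_\pm$.

Let $\omega$ be the convolution of $\tau\mapsto(1+|\tau|)/2$ with a smooth even probability density supported in $[-\gamma/2,\gamma/2]$ and bounded by $2/\gamma$. Then $\omega$ is even, $|\omega'|\le\frac12$ and $0\le\omega''\le2/\gamma$. Moreover $\omega(\tau)\ge(1+|\tau|)/2$, with equality for $|\tau|\ge\gamma/2$, and $\omega\le1$ on $[-1,1]$. For $a,b>0$, set
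$$H(a,b):=(a+b)\,\omega(\tau),\qquad\tau:=\frac{a-b}{a+b}.$$
We have $\max\{a,b\}\le H(a,b)\le a+b$, which gives item 2).

The partial derivatives of $H$ are $H_a=\omega+(1-\tau)\omega'$ and $H_b=\omega-(1+\tau)\omega'$. They are nonnegative, because $\tau\omega'\ge0$, $|\omega'|\le\frac12$ and $\omega\ge(1+|\tau|)/2$. Their sum $2(\omega-\tau\omega')$ is nonincreasing in $|\tau|$ and goes from $2\omega(0)\le2$ to $1$. The chain rule yields, with $a=\Phi_+$ and $b=\Phi_-$,
$$\nabla^2\Phi=H_a\nabla^2\Phi_++H_b\nabla^2\Phi_-+\frac{4\omega''(\tau)}{(a+b)^3}\,\zeta\zeta^\top,\qquad\zeta:=b\nabla\Phi_+-a\nabla\Phi_-.$$
Since $|\zeta|^2\le2L_0\,ab\,(\sqrt a+\sqrt b)^2\le L_0(a+b)^3$, the last term lies between $0$ and $(8L_0/\gamma)I$. This proves item 1).

Finally, let $z$ satisfy (6). By (4), the full gradient of $\psi$ vanishes at $(B(z),z)$, so $\psi(z,B(z))\le A|z-B(z)|^2$. At the profile $(B(z),z)$ we therefore have
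$$\Phi_+=Kf(z),\qquad\Phi_-\le A|z-B(z)|^2+Kf(B(z))\le(1-\gamma)\Phi_+.$$
Hence $\tau>\gamma/2$, and $\Phi=\Phi_+$ near this profile. It follows that $\nabla_y\Phi(B(z),z)=\nabla_y\psi(B(z),z)=0$. Strong convexity and the symmetry $\Phi(y,z)=\Phi(z,y)$ give item 3). ■

Near a best response of one player, the function $f$ is evaluated only at the action of the other. It thus supplies the convexity of the potential without influencing the response.

### B. A tight lower bound

*Theorem 1:* There are absolute constants $c,\kappa_0>0$ with the following property. Let $N\ge2$, $\kappa\ge\kappa_0$, $\epsilon\in(0,10^{-4}]$ and $Q\in\mathbb Z_{\ge0}$. There is a ball $Z\subset\mathbb R^d$ centered at $0$, with $d$ polynomial in $N,\kappa,1/\epsilon$ and $Q$, such that the following holds. For every best-response algorithm making at most
$$c\,N\kappa\ln(1/\epsilon)$$
response queries and at most $Q$ cost queries, there is an identical-interest game on $Z^N$ satisfying Assumption 1 for which the output, from $x(0)=0$, is $\epsilon$-accurate with probability at most $1/4$. □

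*Proof:* *Step 1: a two-player game.* Let $n\ge2$ be an integer, to be fixed at the end of this step, and set
$$\lambda:=1-\frac1n,\quad\beta:=\frac1{400n},\quad k:=\Big\lfloor\frac n4\ln\frac1\epsilon\Big\rfloor,\quad T:=k+4n,\quad s_t:=\lambda^{t/2}.$$
Split $\mathbb R^d$ into $T$ blocks of dimension $m$, with $m$ chosen in Step 3. For $1\le t\le T$, let the *key* $u_t$ be a unit vector in block $t$. Define $w_t(z):=\langle u_t,z\rangle/s_t$ and $w_0:=1$.

Fix a smooth $g:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. In (2), take $\alpha=1-\beta$ and
$$v_t:=a_t\Big(\beta+\frac{b_t}{24}\Big),\qquad a_t:=g(w_{t-1}),\qquad b_t:=1-g\big(w_t-\tfrac14\big).$$
The term in $u_t$ thus appears in (2) only if $z$ is already aligned with $u_{t-1}$. Let
$$z^*:=\sum_ts_tu_t,\qquad f(z):=\tfrac12|z-z^*|^2+s_T^2,\qquad\gamma:=\beta/2.$$
Let $Z$ be the ball of radius $R:=\sqrt n/\beta$. Since $\sum_ts_t^2\le n$, we have $z^*\in Z$ and $B(Z)\subset Z$.

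The $t$-th bracket in (3) is a function of $w_t(y-\alpha z)$, $w_{t-1}(z)$ and $w_t(z)$ whose second derivatives are bounded by an absolute constant. Since the keys are orthonormal and $s_t\le s_{t-1}$, it follows that $\|\nabla^2\psi\|\le A$ for an absolute constant $A\ge1$.

We take $n:=\lfloor\kappa/(8\cdot10^5A^2)\rfloor$, which is at least $2$ for a suitable $\kappa_0$. Lemma 2 then gives a function $\Phi$ with $\frac14I\preceq\nabla^2\Phi\preceq\frac\kappa4I$.

*Step 2: inequality (6) holds whenever $w_t(z)\le\frac12$ for some $t$.* Write
$$D:=z-B(z)=\beta e+\beta p-\frac q{24},$$
where $e:=z-z^*$, $p:=\sum_ts_t(1-a_t)u_t$ and $q:=\sum_ts_ta_tb_tu_t$. Let $S:=\sum_ts_t^2a_tb_t$. Then $|q|^2\le S$. Also $\langle e,q\rangle\le-S/4$, because $b_t=0$ when $w_t\ge\frac34$.

Let $j$ be the first index with $w_j\le\frac12$. Then $a_1=\dots=a_j=1$ and $b_j=1$. Hence $S\ge s_j^2\ge s_T^2$ and $|p|^2\le ns_j^2\le nS$. We obtain
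$$\begin{aligned}
f(z)-f(B(z))-\tfrac12|D|^2&=\langle e,D\rangle-|D|^2\\
&\ge\frac\beta2\big(|e|^2-|p|^2\big)+\frac S{96}-3\beta^2\big(|e|^2+|p|^2\big)-\frac S{192}\\
&\ge\frac\beta4|e|^2+\Big(\frac1{192}-\beta n\Big)S\ \ge\ \gamma f(z).
\end{aligned}$$
By Lemma 2, the best response of either player to such a $z\in Z$ is $B(z)$.

*Step 3: each response reveals at most one key.* Form $P:=\lfloor N/2\rfloor$ pairs of players. Each pair plays its own copy of the above game, and all keys are drawn independently and uniformly from the unit spheres of their blocks. Let $\phi$ be the sum of the $P$ functions $\Phi$, plus $\frac12|x_N|^2$ if player $N$ is unpaired. With $J_i=\phi$, Assumption 1 holds with $\mu=\frac14$ and $L=\frac\kappa4$.

Choose $c$ so that $cN\kappa\ln(1/\epsilon)\le Pk/2$. A response query *submits* to the pair concerned the action of the responder's partner. A cost query, or the final output, submits two actions to every pair. Each pair receives at most $Q':=Pk+2Q+2$ points.

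Consider a modified run in which the $r$-th response query to a pair, for $r\le T$, is answered by (2) with the sum restricted to $t\le r$. All other queries are answered correctly. We say that $u_t$ is *released* when the $t$-th response query to its pair is answered. By (3) and (5), the costs depend on a key only through its inner products with the submitted points. Until $u_t$ is released, the same is true of the whole modified run.

Fix one key $u_t$, and condition on the seed and on all other keys. Apply the Gram–Schmidt process to the $t$-th blocks of the points submitted to its pair before its release. This gives at most $Q'$ orthonormal vectors $e_1,e_2,\dots$, where $e_l$ is determined by $\langle u_t,e_1\rangle,\dots,\langle u_t,e_{l-1}\rangle$. Given these numbers, rotational invariance shows that the component of $u_t$ orthogonal to $e_1,\dots,e_{l-1}$ is uniform on a sphere of radius at most $1$ in a space of dimension $m-l+1$. Therefore
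$$\mathbb E\sum_l\langle u_t,e_l\rangle^2\le\frac{Q'}{m-Q'}.$$
Submitted points have norm at most $R$. By Markov's inequality, the probability that one of them has $w_t\ge\frac14$ before the release of $u_t$ is at most $16R^2Q'/(s_T^2(m-Q'))$.

We take $m:=Q'+\lceil64PTQ'R^2/s_T^2\rceil$. By a union bound, with probability at least $3/4$,
$$w_t(z)<\tfrac14\quad\text{for every key }u_t\text{ and every }z\text{ submitted to its pair before its release.}\tag{7}$$
Since $\lambda^n\ge\frac14$, we have $\lambda^k\ge\sqrt\epsilon$ and $s_T^2\ge\sqrt\epsilon/256$. Thus $d=Tm$ is polynomial, as claimed.

Under (7), the $r$-th response query to a pair, with $r\le T$, has $w_t<\frac14$ for all $t\ge r$. By Step 2 its correct answer is $B(z)$, and $v_t(z)=0$ for $t>r$. The modified run then coincides with the true run.

*Step 4: the output is not accurate.* As $B(z^*)=z^*$, item 2) of Lemma 2 gives $\min_{Z^2}\Phi\le2Ks_T^2$. It also gives $\Phi(0,0)\le1+2Kn\le3Kn$, so $\Delta(x(0))\le3PKn$.

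At least $P/2$ pairs receive at most $k$ response queries. Under (7), the output of such a pair has $w_t<\frac14$ for all $t>k$. Using $\Phi(y,z)\ge Kf(z)$ and $\lambda^{4n}\le\frac1{50}$, its contribution to $\Delta$ is at least
$$K\Big(\frac9{32}\sum_{t=k+1}^T\lambda^t-\lambda^T\Big)\ge\frac{Kn\lambda^k}8.$$
The output $x$ therefore satisfies $\Delta(x)/\Delta(x(0))\ge\lambda^k/48\ge\sqrt\epsilon/48>\epsilon$. By averaging, there is a choice of keys for which (7) has probability at least $3/4$ over the seed. This choice defines the required game. ■

By (1) and Markov's inequality, the ABRD in random order is $\epsilon$-accurate with probability at least $3/4$ after $\lceil N\kappa\ln(4/\epsilon)\rceil$ updates. Under Assumption 1, and in the range of parameters of Theorem 1, the dimension-independent complexity is thus $\Theta(N\kappa\log(1/\epsilon))$.

*Remark 1:* In an identical-interest game, $\Delta_i(x)$ is the most that player $i$ can gain by deviating. By Lemma 1, a profile with $\max_i\Delta_i(x)\le\epsilon\Delta(x(0))$ is $N\kappa\epsilon$-accurate. For $\epsilon\le(N\kappa)^{-2}$, the same tight bound therefore holds for this usual notion of approximate NE. □

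*Remark 2:* Let $R_0$ be the largest distance from $x^*$ to a profile in the initial sublevel set. Strong convexity gives $\Delta(x(0))\ge LR_0^2/(2\kappa)$. Taking $N=2$, $\epsilon=10^{-4}$ and $\kappa$ proportional to $k$ in Theorem 1, we find that $k$ best responses leave an error $\Omega(LR_0^2/k)$ in the worst case. The rate $O(LR_0^2/k)$ of alternating minimization for smooth convex functions [3], [4] is thus also optimal among best-response algorithms in high dimension. □

### C. A lower bound in low dimension

Lower bounds for gradient methods require a large dimension, since cutting-plane methods are fast otherwise. We now show that best responses remain slow in polylogarithmic dimension. The idea is to reuse the same coordinates for many keys, which are arranged in a tree.

We need the following extension theorem [20]. Let $C\subset\mathbb R^d$ be any nonempty set, and let $F:C\to\mathbb R$, $G:C\to\mathbb R^d$ and $M>0$ satisfy
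$$F(z')-F(z)-\langle G(z),z'-z\rangle\ge\frac1{2M}|G(z')-G(z)|^2\quad\text{for all }z,z'\in C.\tag{8}$$
Then $F$ extends to a convex function on $\mathbb R^d$ whose gradient is $M$-Lipschitz and equals $G$ on $C$.

*Theorem 2:* For every $\delta\in(0,1)$ there is $C_\delta$ such that the following holds for all $\kappa\ge C_\delta$. There is a compact convex set $Z\subset\mathbb R^d$ containing $0$, with $d\le C_\delta(\ln\kappa)^2$, with this property. For every best-response algorithm making at most $\kappa^{1-\delta}$ response queries and no cost query, there is a two-player identical-interest game on $Z^2$ satisfying Assumption 1 for which the output, from $x(0)=0$, is $10^{-2}$-accurate with probability at most $1/4$. □

*Proof:* *Step 1: the tree.* Let $b,h$ be positive integers, to be fixed in Step 5, and set
$$T:=(b+1)^h-1,\quad m:=\lceil4\ln(4T^2)\rceil,\quad d:=bhm,\quad r_j:=64\,(1200\sqrt b)^{j-1}.$$
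A point $z\in\mathbb R^d$ consists of *slots* $z_{j,a}\in\mathbb R^m$, with *level* $1\le j\le h$ and position $1\le a\le b$. Define $Z$ by the constraints $|z_{j,a}|\le\frac32r_j$, and $Z^+$ by $|z_{j,a}|\le2r_j$. The set $Z^+$ contains every point within distance $1$ of $Z$. Note also that $\sum_{i\le j}r_i^2\le2r_j^2$.

Consider the complete tree with its root at level $h$, its leaves at level $0$, and children numbered $0,\dots,b$. Each node at level $j\ge1$ holds $b$ keys, the $a$-th of which is assigned to slot $(j,a)$. The keys are independent and uniform on the sphere of radius $r_j$ in $\mathbb R^m$. There are $T$ keys in total.

We say that $z$ is *near* a key of level $j$ if the corresponding slot of $z$ is within distance $r_j/4$ of it, and *far* from it if this distance is at least $r_j/2$.

The *scan* of $z\in Z^+$ starts at the root. At each node, it looks for the first key, say the $a$-th, that $z$ is not near.

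- If there is none, it moves to child $b$.
- If $z$ is far from this key, it moves to child $a-1$.
- Otherwise, it stops and *selects* this key.

If the scan reaches a leaf, it selects the last key found to be far. No key is selected only when the scan reaches the last leaf $\ell^*=(b,\dots,b)$.

Let $v(z)$ be the unit vector, supported on the slot of the selected key, that points from that slot of $z$ to the key. Set $v(z)=0$ if no key is selected or $z\notin Z^+$.

For each leaf $\ell$, let $C_\ell\subset Z^+$ be the set of points whose scan reaches $\ell$. Let $z^\ell$ be the point whose slots are filled with the keys of the ancestors of $\ell$, and put $z^*:=z^{\ell^*}$.

*Step 2: a strongly convex function that decreases along $v$.* Let $z\in C_\ell$ and $z'\in C_{\ell'}$, where the paths to $\ell$ and $\ell'$ separate at a node of level $j$. One of the two points is near a key of this node from which the other is far, so $|z-z'|\ge r_j/4$.

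The points $z^\ell$ and $z^{\ell'}$ agree on all levels $\ge j$. Their difference, and the part of $z'$ on the levels $<j$, both have norm at most
$$\Big(4b\sum_{i<j}r_i^2\Big)^{1/2}\le\frac{r_j}{400}\le\frac{|z-z'|}{100}.$$
On $C_\ell$, define $F(z):=|z|^2/200-\langle z,z^\ell\rangle$ and $G(z):=z/100-z^\ell$. The left side of (8) equals
$$\frac{|z-z'|^2}{200}+\langle z',z^\ell-z^{\ell'}\rangle\ge0.0049\,|z-z'|^2,$$
while $|G(z)-G(z')|^2\le0.0004\,|z-z'|^2$. Both estimates also hold when $\ell=\ell'$. Hence (8) holds with $M=1/20$, and we extend $F$ to $\mathbb R^d$.

Set $E:=F-|\cdot|^2/200$ and $f_0:=\frac12|\cdot|^2+E$. Then $\nabla E$ is $\frac1{25}$-Lipschitz and equals $-z^\ell$ on $C_\ell$. We claim that
$$\langle\nabla f_0(z),v(z)\rangle\le-8\quad\text{for all }z\in Z^+\setminus C_{\ell^*}.\tag{9}$$
Let $(j,a)$ be the slot of the selected key. If the scan of $z$ reaches a leaf, put $z':=z$. Otherwise, obtain $z'$ from $z$ by setting to zero the slot $(j,a)$ and the first slot of every lower level. A zero slot is far from every key. In both cases, therefore, $|z-z'|\le3r_j$ and $z'\in C_\ell$ for a leaf $\ell$ such that $z^\ell_{j,a}$ is the key selected by $z$. Thus
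$$\langle\nabla f_0(z),v(z)\rangle=\langle z-z^\ell,v(z)\rangle+\langle\nabla E(z)-\nabla E(z'),v(z)\rangle\le-\frac{r_j}4+\frac{3r_j}{25}\le-8.$$

*Step 3: the game.* Rescale a fixed smooth even probability density on $[-1,1]$ to $[-d^{-1/2},d^{-1/2}]$, and let $\chi$ be the product of $d$ copies. It is supported in the unit ball. Define
$$V:=\chi*v,\qquad B(z):=z+V(z),\qquad f:=\chi*f_0+\text{constant},$$
with the constant chosen so that $f(z^*)=1$.

The unit ball around $z^*$ lies in $C_{\ell^*}$, where $v=0$ and $\nabla f_0(z)=z-z^*$. Hence $B(z^*)=z^*$ and $\nabla f(z^*)=0$. We have $\frac12I\preceq\nabla^2f\preceq2I$, so
$$1+\tfrac14|z-z^*|^2\le f(z)\le1+|z-z^*|^2.\tag{10}$$
With $W:=br_h^2$, this gives $f\le13W$ on $Z$. We set $\gamma:=1/(13W)$.

Next we check that $B(Z)\subset Z$. Let $z\in Z$ and $|z'-z|\le1$, and suppose that $z'$ selects a key $u$ in slot $(j,a)$. This slot of $z+v(z')$ is a convex combination of $z_{j,a}$ and $u+z_{j,a}-z'_{j,a}$, both of norm at most $\frac32r_j$. So $z+v(z')\in Z$, and averaging over $z'$ gives $B(z)\in Z$.

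Suppose now that the closed unit ball around $z\in Z$ does not meet $C_{\ell^*}$. For $z'$ in this ball, $|\nabla f(z)-\nabla f_0(z')|\le3$. By (9), $\langle\nabla f(z),V(z)\rangle\le-5$. As $|V|\le1$,
$$f(B(z))+\tfrac12|V(z)|^2\le f(z)-5+\tfrac32\le(1-\gamma)f(z),\tag{11}$$
which is (6).

The map $B$ has the form (2) with $\alpha=1$, $s_t=1$, the standard basis, and the coordinates of $V$ as the functions $v_t$. Their first and second partial derivatives are $O(\sqrt d)$ and $O(d)$, with absolute constants. Every entry of $\nabla^2\psi$ is then $O(d^2)$, so Lemma 2 applies with $A=O(d^3)$.

We let both players have the cost $\Phi$. Its Hessian satisfies the bounds of Assumption 1 with $\mu=\frac14$ and $L=\frac\kappa4$, provided that
$$C\,d^6\Lambda^h\le\kappa,\qquad\Lambda:=1200^2b,\tag{12}$$
where $C$ is an absolute constant.

*Step 4: each response reveals at most one key.* Number the keys $u_1,\dots,u_T$ as in a search tree: at each node, list subtree $0$, key $1$, subtree $1$, and so on up to key $b$ and subtree $b$. When a scan reaches a leaf other than $\ell^*$, the selected key immediately follows the last key found to be near, or is $u_1$ if there is none. A scan reaches $\ell^*$ only if the point is near $u_T$.

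Suppose that $z'$ is far from all $u_t$ with $t\ge k$, where $k\le T$. Its scan is then determined by $z'$ and $u_1,\dots,u_{k-1}$. It does not reach $\ell^*$, and it selects one of $u_1,\dots,u_k$.

Call $z\in Z$ *$k$-safe* if, for every $t\ge k$, the relevant slot of $z$ is at distance greater than $0.6|u_t|$ from $u_t$. Every $z'$ within distance $1$ of such a point is far from these keys. By (11) and Lemma 2, the best response to a $k$-safe point $z$ is $B(z)$, and it is determined by $z$ and $u_1,\dots,u_k$.

Let $z_1,z_2,\dots$ be the queried actions, followed by the second player's action in the output. Suppose that there are at most $(b+1)^{h-1}$ of these points. As long as each earlier point $z_l$ is $l$-safe, $z_k$ coincides with a function of the seed and of $u_1,\dots,u_{k-1}$ only.

If a unit vector $u$ is within distance $0.6$ of a fixed point $p$, then $p\neq0$ and $\langle u,p/|p|\rangle\ge0.8$. For $u$ uniform on the unit sphere of $\mathbb R^m$, this has probability at most $e^{-0.32m}$ [21, Lemma 2.2]. By a union bound over $k$ and $t$, every $z_k$ is $k$-safe with probability at least $1-T^2e^{-0.32m}\ge3/4$.

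*Step 5: the output is not accurate.* The keys of the root have indices at least $(b+1)^{h-1}$. On the event of Step 4, the second player's output $z$ is far from all $b$ of them, so $|z-z^*|^2\ge W/4$.

By (10) and item 2) of Lemma 2, we have $\Phi(z^*,z^*)\le2K$ and $\Phi(0,0)\le1+2K(1+2W)\le5KW$. Since $W\ge64^2$, the output $x$ satisfies
$$\Delta(x)\ge K\Big(\frac W{16}-1\Big)\ge\frac{KW}{17}\ge\frac{\Delta(x(0))}{85}.\tag{13}$$

It remains to choose the parameters. Take $b$, depending only on $\delta$, so large that $\Lambda^{1-\delta/2}\le b+1$. Let $h$ be the largest integer satisfying (12). Then $h\le\ln\kappa$ and $d=O(h^2)$, with a constant depending on $\delta$. By maximality, $\Lambda^h\ge\kappa^{1-o(1)}$ as $\kappa\to\infty$. Hence
$$(b+1)^{h-1}\ge\kappa^{1-\delta/2-o(1)}\ge\kappa^{1-\delta}+1$$
for large $\kappa$, and Step 4 applies. We fix the keys by averaging, as in Theorem 1. ■

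*Remark 3:* Condition (7) and safety are strict inequalities. In both proofs, the best-response map on a whole neighborhood of the query is therefore determined by the same keys as the answer itself. The two theorems remain true if a response query also returns all derivatives of this map. In particular, they cover Newton's method applied to the fixed-point equations $x_i=\mathrm{BR}_i(x_{-i})$. □

## IV. Comparison with gradient methods

### A. High dimension

In the games of Theorem 1, the partial gradient of $J_i$ is that of $\phi$. The players can run the accelerated projected gradient method in a distributed way, each one updating and transmitting its own block. After $k$ rounds, $\Delta(x(k))\le2(1-\kappa^{-1/2})^k\Delta(x(0))$ by [22, Theorem 10.42].

Consider the running-time model of [2], where a transmission takes time $\tau_C$, transmissions cannot overlap, and a gradient step takes time $\tau_P$. The accelerated method needs time
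$$O\big(\sqrt\kappa\,(N\tau_C+\tau_P)\log(1/\epsilon)\big).$$
A best-response algorithm that transmits each response needs time $\Omega(N\kappa\,\tau_C\log(1/\epsilon))$ in the worst case, even if responses are computed instantly.

### B. Low dimension

In the games of Theorem 2, we have $\psi(y,z)\le\frac A2|y-B(z)|^2\le KW$ on $Z^2$, and so $\Phi\le28KW$ there. The origin is far from the keys of the root, so $\Delta(x(0))\ge KW/17$ as in (13). The range of the potential is thus at most a constant times $\Delta(x(0))$. The center-of-gravity method [23, Theorem 2.1] then finds an $\epsilon$-accurate profile with $O(d\log(1/\epsilon))$ evaluations of the potential and its gradient, for $\epsilon\le\frac12$. Table I summarizes both regimes.

| Games | Any best-response algorithm | ABRD | Using gradients |
|---|---|---|---|
| Theorem 1 | $\Omega(N\kappa\log\frac1\epsilon)$ | $O(N\kappa\log\frac1\epsilon)$ | $O(N\sqrt\kappa\log\frac1\epsilon)$ |
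| Theorem 2, $\epsilon=10^{-2}$ | $>\kappa^{1-\delta}$ (no cost queries) | $O(\kappa)$ | $O(\log^2\kappa)$ |

TABLE I: Worst-case numbers of queries needed to reach an $\epsilon$-accurate profile.

The lower bounds do not apply to the gradient-based better responses of [2] or to proximal responses, since these reveal partial gradients. They also leave room for acceleration on structured potentials, such as those of [7], [8].

## V. Conclusion

For games with a smooth and strongly convex potential and high-dimensional actions, the ABRD in random order is worst-case optimal, up to a constant factor, among all algorithms based on best responses and cost values. With best responses alone, its dependence on the condition number is nearly optimal even for two players in polylogarithmic dimension. Gradient methods beat both bounds. Replacing a best response by gradient steps, as proposed in [2], therefore gives access to information that best responses do not provide, in addition to saving computation. Our constructions use vector actions, and the corresponding question for scalar actions remains open.
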